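# A Short Proof of Stationarity for Federated Hypervolume Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

FedHV is a federated multi-objective method that weights each task by the inverse of its estimated slack to a reference loss. Dehghanpour, Azimi-Abarghouyi and Brinton bounded its average squared log-hypervolume gradient norm under partial participation, local steps, and noisy, delayed loss reports. Their proof uses a virtual trajectory, derivative estimates for the weight map, and separate analyses of the mean and second moment of the update. We give a proof that needs none of these. An algebraic identity gives the error caused by the weights, a short induction bounds the local drift, and a pathwise descent inequality completes the argument. We recover the full theorem, including its explicit form, with each of its seven constants at most half the original value. Positive slack and bounded heterogeneity are needed only at the global models, and the bound no longer depends on the clipping floor.

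## 1 Introduction

Federated multi-objective optimization trains one model for several tasks on data held by many clients. FedHV (Dehghanpour et al., 2026) does this with a single weighted loss. The weight of task $i$ is inversely proportional to an estimate $\hat s_i$ of the slack $s_i=r_i-f_i$ between a reference value and the task's loss. With exact slacks, the weighted gradient is a positive multiple $a$ of the gradient of $\Phi=-\sum_i\log s_i$.

The main theorem on FedHV, which we call the *original theorem*, shows approximate stationarity for $\Phi$ although the slack estimates are noisy and one round old. It is Theorem 4.1 of that paper, with explicit constants in Theorem A.22. Its proof passes through eight lemmas. They compare each client with a virtual centralized trajectory, differentiate the map from losses to weights, and estimate the drift twice, once for the mean of the update and once for its second moment.

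Two observations remove this machinery. First, normalized weights $w_i\propto1/\hat s_i$ satisfy

$$
\sum_i w_i\nabla f_i-a=\sum_i w_i\,\frac{s_i-\hat s_i}{s_i}\,(\nabla f_i-a),
$$

so the weight error can be read off directly. Second, nonnegative smooth losses whose average lies below the reference have gradients that are bounded in mean square *over the clients*. The drift can therefore be measured from the start of the round, without reference to heterogeneity. A descent inequality that holds on each sample path then needs only this one drift estimate.

**Contributions.**

- **Proof.** We derive the original theorem from three short lemmas, all proved here.
- **Hypotheses.** We drop the slack conditions at local iterates, virtual iterates and connecting segments, the heterogeneity condition at virtual iterates, and the sampling model for reports. Larger step sizes are allowed.
- **Constants.** All seven constants decrease. In the report and delay terms, the true slack margin replaces the clipping floor.

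## 2 Related Work

**Hypervolume-based and federated multi-objective optimization.** The inverse-slack rule is due to Miranda and Von Zuben (2016). Yang et al. (2023) and Askin et al. (2025) analyze federated methods that choose weights from gradient information. Khanduri et al. (2023) treat federated compositional objectives by sharing function values at every local step. The closest work is Dehghanpour et al. (2026), which contains the only earlier proof of the theorem that we know. We keep its setting, its noise estimate, and its splitting of the slack error into report error and model movement.

**Local SGD with nonnegative losses.** The inequality $\|\nabla f\|^2\le2Lf$ and the Lipschitz continuity of $\sqrt f$ are classical; see Glaeser (1963) and Khaled and Richtárik (2020). The original proof applies the inequality to the global losses. Applying it client by client, in place of a heterogeneity assumption, is an idea used by Das et al. (2020). Here the reference condition turns it into a uniform bound. This gives the bounded second moments that Yu et al. (2019) assume in order to control drift. Measuring drift from the start of the round is standard (Karimireddy et al., 2020).

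**Biased gradients and self-normalized weights.** Our descent step is a pathwise, rescaled version of the one for biased SGD (Ajalloeian and Stich, 2020). The weight identity adapts the centering device used for self-normalized importance sampling (see Agapiou et al., 2017). Our contribution is to show that these elementary tools suffice for FedHV.

## 3 FedHV

### 3.1 Log-hypervolume weighting

There are $N$ clients and $m$ tasks. Client $k$ has loss $f_i^{(k)}:\mathbb R^d\to\mathbb R$ on task $i$. Put $f_i=\frac1N\sum_kf_i^{(k)}$ and $F=(f_1,\dots,f_m)$. Fix references $r_i>0$ and let $s_i=r_i-f_i$. Where all slacks are positive, define

$$
\Phi=-\sum_i\log s_i,\qquad c=\sum_i\frac1{s_i},\qquad a=\frac{\nabla\Phi}{c}=\sum_i\frac{\nabla f_i}{c\,s_i}.
$$

The ideal direction $a$ is a convex combination of the task gradients.

### 3.2 Federated protocol

Start from a fixed model $\theta^0$ and uniform weights $w^0$. In round $t$, the server draws a set $S_t$ of $M$ clients. Each $k\in S_t$ sets $\theta_{k,0}^t=\theta^t$ and takes the steps

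$$
\theta_{k,j+1}^t=\theta_{k,j}^t-\eta_\ell\, g_{k,j}^t,\qquad g_{k,j}^t=\sum_iw_i^t\,g_{i,k,j}^t,\qquad 0\le j<K,
$$

where $g_{i,k,j}^t$ is a minibatch estimate of $\nabla f_i^{(k)}(\theta_{k,j}^t)$. The server adds $\eta_g$ times the average client displacement to the model. With $\eta=\eta_g\eta_\ell K$, this reads

$$
\theta^{t+1}=\theta^t-\eta g^t,\qquad g^t=\frac1{MK}\sum_{k\in S_t}\sum_{j<K}g_{k,j}^t .
$$

The clients' loss reports give an estimate $\hat F^t=(\hat f_i^{\,t})_i$ of $F(\theta^t)$. For a floor $\rho_{\rm clip}>0$, the next weights are

$$
w_i^{t+1}=\frac{1/\hat s_i^{\,t}}{\sum_l1/\hat s_l^{\,t}},\qquad \hat s_i^{\,t}=\max\{r_i-\hat f_i^{\,t},\ \rho_{\rm clip}\}.
$$

## 4 Theoretical Guarantees

### 4.1 Assumptions and main result

Fix $T\ge1$. Let $\mathcal F_t$ be the history before $S_t$ is drawn; it determines $\theta^t$ and $w^t$. Let $\mathcal G_{t,j}$ add $S_t$, the reports of round $t$, and the minibatches of the steps before $j$. The following conditions are required almost surely, in all rounds $t<T$.

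**Assumption 1 (Sampling).** Given $\mathcal F_t$, the set $S_t$ is a uniform $M$-subset of the clients. Given $\mathcal G_{t,j}$, each error $g_{i,k,j}^t-\nabla f_i^{(k)}(\theta_{k,j}^t)$ has mean zero and second moment at most $\sigma_i^2$. Errors of different tasks or clients may be correlated.

**Assumption 2 (Losses).** Each $f_i^{(k)}$ is nonnegative with $L_i$-Lipschitz gradient, and $\frac1N\sum_k\|\nabla f_i^{(k)}(\theta^t)-\nabla f_i(\theta^t)\|^2\le\zeta_i^2$.

**Assumption 3 (Reference).** For some $\rho\ge\rho_{\rm clip}$, the models $\theta^0,\dots,\theta^T$ are *safe*, meaning that all their slacks are at least $\rho$.

Define

$$
L=\max_iL_i,\qquad G_i=\sqrt{2L_ir_i},\qquad G=\max_iG_i,\qquad L_\Phi=\sum_i\Big(\frac{L_i}\rho+\frac{G_i^2}{\rho^2}\Big).
$$

Since $\rho\le s_i\le r_i$ at safe points, $c$ lies there between $c_{\min}=\sum_i1/r_i$ and $c_{\max}=m/\rho$.

**Assumption 4 (Step sizes).** $2L\eta_\ell(K-1)\le1$ and $2L_\Phi\eta\le c_{\min}$.

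The bound involves the same problem quantities as the original theorem:

$$
\Sigma^2=\sum_i\sigma_i^2,\qquad \chi=\frac{N-M}{M(N-1)},\qquad \mathcal H=\chi\sum_i\zeta_i^2,
$$

$$
\Xi=\max_{t<T}\mathbb E\|\hat F^t-F(\theta^t)\|_\infty^2,\qquad \Delta_\Phi=\Phi(\theta^0)+\sum_i\log r_i ,
$$

with $\chi=0$ if $N=1$. We abbreviate

$$
\Gamma^2=G^2+\Sigma^2,\qquad \nu^2=\frac{\Sigma^2}K+\mathcal H,\qquad D=L\eta_\ell(K-1)\Gamma,\qquad V=2(G^2+\nu^2+D^2).
$$

**Theorem 4.1 (Stationarity).** *Under Assumptions 1–4,*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(\theta^t)\|^2\le\frac{2c_{\max}\Delta_\Phi}{\eta T}+2c_{\max}L_\Phi\eta\,\nu^2+2c_{\max}^2\Big(D^2+\frac{8G^2}{\rho^2}\big(\Xi+G^2\eta^2V\big)+\frac{4G^2}T\Big).\tag{1}
$$

**Corollary 4.2 (The original theorem).** *Under the hypotheses of Dehghanpour et al. (2026), the left side of (1) is at most*

$$
\frac{A_1\Delta_\Phi}{\eta T}+A_2\eta\Sigma^2+A_3\eta\mathcal H+A_4\eta_\ell^2(K-1)(2K-1)+A_5\Xi+A_6\eta^2\mathcal V+\frac{A_7}T .
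$$

*Here $\mathcal V$ is their displacement factor, recalled in Appendix A.5. The constants $A_1,\dots,A_7$ do not depend on $T,N,M,\eta_\ell,\eta_g,K$, and each is at most half of their explicit value.*

Their rate follows as well. Keep $\eta_g$ and the problem constants fixed, and take $\eta=\Theta(T^{-1/2})$ subject to Assumption 4. Then $D^2\le L^2\Gamma^2\eta^2/\eta_g^2=O(1/T)$ and $V=O(1)$, so (1) is $O(T^{-1/2})+A_5\Xi$.

The proof of Theorem 4.1 writes $g^t$ as the ideal direction plus weight error, drift and centered noise. Lemma A.2 handles the weight error, and Lemma A.3 handles the other two terms. Appendix A.4 inserts these bounds into the descent inequality of Lemma A.1.

### 4.2 Relation to Pareto stationarity

Let $\mathcal P(\theta)$ be the least norm of a convex combination of the $\nabla f_i(\theta)$. As observed in the original paper, $\mathcal P\le\|a\|\le\|\nabla\Phi\|/c_{\min}$ at safe points. Dividing (1) by $c_{\min}^2$ therefore bounds the average of $\mathbb E\,\mathcal P(\theta^t)^2$.

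## 5 Discussion

Heterogeneity enters our argument only through the variance of client sampling. Even there it need not be assumed, since Lemma A.1(a) allows $\zeta_i=G_i$. The clipping floor drops out because the weight identity divides only by true slacks. This improves $A_5$ and $A_6$ by a factor of at least $2(\rho/\rho_{\rm clip})^2$.

Two limitations of the original theorem remain. Safety of the global models is a hypothesis, and the report term $A_5\Xi$ does not vanish with the step size. Dehghanpour et al. (2026) separately give conditions for safety with high probability and estimate $\Xi$ for their reporting scheme. We neither use nor reprove those results.

## A Full Theoretical Development

### A.1 Basic Properties

**Lemma A.1 (Nonnegative smooth losses).** *Let $\theta$ and $\theta'=\theta+\delta$ be safe. Then*

*(a)* $\ \|\nabla f_i(\theta)\|^2\le\frac1N\sum_k\|\nabla f_i^{(k)}(\theta)\|^2\le G_i^2$;

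*(b)* $\ |f_i(\theta')-f_i(\theta)|\le G_i\|\delta\|$;

*(c)* $\ \Phi(\theta')\le\Phi(\theta)+\langle\nabla\Phi(\theta),\delta\rangle+\frac12L_\Phi\|\delta\|^2$.

*Proof.* Let $f$ be $f_i$ or any $f_i^{(k)}$. For all $x$ and $v$,

$$
0\le f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac12L_i\|v\|^2.\tag{2}
$$

Minimizing the right side over $v$ gives $\|\nabla f(x)\|^2\le2L_if(x)$. Averaging over clients and using $f_i(\theta)\le r_i$ proves (a), whose first inequality is convexity.

The same gradient bound makes the right side of (2) at most $\big(\sqrt{f(x)}+\sqrt{L_i/2}\,\|v\|\big)^2$. Hence $|\sqrt{f_i(\theta')}-\sqrt{f_i(\theta)}|\le\sqrt{L_i/2}\,\|\delta\|$. Multiplying by $\sqrt{f_i(\theta')}+\sqrt{f_i(\theta)}\le2\sqrt{r_i}$ proves (b).

For (c), put $u_i=f_i(\theta')-f_i(\theta)$. The second derivative of $-\log$ is at most $\rho^{-2}$ on $[\rho,\infty)$, so

$$
-\log s_i(\theta')\le-\log s_i(\theta)+\frac{u_i}{s_i(\theta)}+\frac{u_i^2}{2\rho^2}.
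$$

Bound $u_i$ by (2) and $u_i^2$ by (b), use $s_i(\theta)\ge\rho$, and sum over $i$. ∎

By (a), every convex combination of the task gradients at a safe point has norm at most $G$. This applies in particular to $a$.

### A.2 Weight Error

**Lemma A.2 (Weight identity).** *Let $\hat s_i>0$, and let $w_i\propto1/\hat s_i$ sum to one. At every safe point,*

$$
\sum_iw_i\nabla f_i-a=\sum_iw_i\,\frac{s_i-\hat s_i}{s_i}\,(\nabla f_i-a).
$$

*This vector has norm at most $(2G/\rho)\|s-\hat s\|_\infty$.*

*Proof.* We have $\sum_i(\nabla f_i-a)/s_i=\nabla\Phi-ca=0$. Multiply this by $w_i\hat s_i$, which is the same number for every $i$, and subtract the result from $\sum_iw_i(\nabla f_i-a)$. This gives the identity. The bound follows from $s_i\ge\rho$ and $\|\nabla f_i-a\|\le2G$. ∎

### A.3 Local Updates

**Lemma A.3 (Noise and drift).** *For $t<T$, let $h^t=\sum_iw_i^t\nabla f_i(\theta^t)$. Then $g^t=h^t+n^t+q^t$, where*

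$$
\mathbb E[n^t\mid\mathcal F_t]=0,\qquad\mathbb E\|n^t\|^2\le\nu^2,\qquad\mathbb E\|q^t\|^2\le D^2 .
$$

*Moreover, $\mathbb E\|g^t\|^2\le V$.*

*Proof.* Omit the index $t$. The map $h_k=\sum_iw_i\nabla f_i^{(k)}$ is $L$-Lipschitz. For $k\in S$, write

$$
g_{k,j}=h_k(\theta)+\xi_{k,j}+q_{k,j},\qquad\xi_{k,j}=g_{k,j}-h_k(\theta_{k,j}),\qquad q_{k,j}=h_k(\theta_{k,j})-h_k(\theta).
$$

By Assumption 1 and convexity, $\xi_{k,j}$ has mean zero and second moment at most $\Sigma^2$ given $\mathcal G_j$. The same holds for $\bar\xi_j=\frac1M\sum_{k\in S}\xi_{k,j}$. Put $x_k=h_k(\theta)-h$ for every client $k$, and set

$$
n=\frac1M\sum_{k\in S}x_k+\sum_{j<K}\frac{\bar\xi_j}K,\qquad q=\frac1{MK}\sum_{k\in S}\sum_{j<K}q_{k,j}.
$$

Then $g=h+n+q$.

*Noise.* Since $\sum_{k=1}^Nx_k=0$, the $K+1$ terms of $n$ are martingale differences along $\mathcal F\subseteq\mathcal G_0\subseteq\dots\subseteq\mathcal G_K$. They are therefore orthogonal. The last $K$ terms contribute at most $\Sigma^2/K$ to $\mathbb E\|n\|^2$. The first vanishes if $N=1$. Otherwise, $\sum_{k\ne l}\langle x_k,x_l\rangle=-\sum_k\|x_k\|^2$ gives

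$$
\mathbb E\Big[\Big\|\frac1M\sum_{k\in S}x_k\Big\|^2\,\Big|\,\mathcal F\Big]=\frac1{M^2}\Big(\frac MN-\frac{M(M-1)}{N(N-1)}\Big)\sum_{k=1}^N\|x_k\|^2=\frac\chi N\sum_{k=1}^N\|x_k\|^2\le\mathcal H,
$$

where the last step uses convexity and Assumption 2.

*Drift.* For random vectors indexed by $k\in S$, use the $L^2$ norm $\|X_k\|_*=\big(\mathbb E\frac1M\sum_{k\in S}\|X_k\|^2\big)^{1/2}$. Uniform sampling, convexity and Lemma A.1(a) give $\|h_k(\theta)\|_*\le G$. As $\xi_{k,j}$ is conditionally centered, $\|h_k(\theta)+\xi_{k,j}\|_*\le\Gamma$. We claim that

$$
\|q_{k,j}\|_*\le2jL\eta_\ell\Gamma\qquad(0\le j<K).
$$

The right side is at most $\Gamma$ by Assumption 4. So if the claim holds at all steps $u<j$, then $\|g_{k,u}\|_*\le2\Gamma$ at those steps, and

$$
\|q_{k,j}\|_*\le L\|\theta_{k,j}-\theta\|_*\le L\eta_\ell\sum_{u<j}\|g_{k,u}\|_*\le2jL\eta_\ell\Gamma .
$$

This proves the claim by induction. Averaging gives $(\mathbb E\|q\|^2)^{1/2}\le\frac1K\sum_{j<K}\|q_{k,j}\|_*\le D$.

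Finally, $h$ is $\mathcal F$-measurable and $\|h\|\le G$. Hence $\mathbb E\|g\|^2\le2\mathbb E\|h+n\|^2+2\mathbb E\|q\|^2\le V$. ∎

### A.4 Proof of Theorem 4.1

**Delayed weights.** Put $e^t=h^t-a(\theta^t)$, so that $\|e^0\|\le2G$. Let $t\ge1$. Since $s_i(\theta^t)\ge\rho_{\rm clip}$, clipping can only move an estimate toward $s_i(\theta^t)$. With Lemma A.1(b), this gives

$$
\|s(\theta^t)-\hat s^{\,t-1}\|_\infty\le\|\hat F^{t-1}-F(\theta^t)\|_\infty\le\|\hat F^{t-1}-F(\theta^{t-1})\|_\infty+G\eta\|g^{t-1}\|.
$$

Lemmas A.2 and A.3 now yield

$$
\mathbb E\|e^t\|^2\le\frac{8G^2}{\rho^2}\big(\Xi+G^2\eta^2V\big)\qquad(1\le t<T).\tag{3}
$$

**One-round descent.** Evaluate $a$, $c$ and $\nabla\Phi=ca$ at $\theta^t$, and put $b=e^t+q^t$. Then $g^t=a+b+n^t$. By Lemma A.1(c) and $\frac12\|g^t\|^2\le\|a+b\|^2+\|n^t\|^2$, almost surely

$$
\Phi(\theta^{t+1})-\Phi(\theta^t)\le-\eta c\langle a,a+b\rangle+L_\Phi\eta^2\|a+b\|^2-\eta\langle\nabla\Phi,n^t\rangle+L_\Phi\eta^2\|n^t\|^2.
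$$

Because $L_\Phi\eta\le c/2$, the first two terms on the right add up to at most

$$
\frac{\eta c}2\big(\|a+b\|^2-2\langle a,a+b\rangle\big)=\frac{\eta c}2\big(\|b\|^2-\|a\|^2\big)\le\eta c_{\max}\big(\|e^t\|^2+\|q^t\|^2\big)-\frac{\eta\|\nabla\Phi\|^2}{2c_{\max}}.
$$

The third term has mean zero, since $\nabla\Phi(\theta^t)$ is bounded and $\mathcal F_t$-measurable. Take expectations, apply Lemma A.3, and multiply by $2c_{\max}/\eta$:

$$
\mathbb E\|\nabla\Phi(\theta^t)\|^2\le\frac{2c_{\max}}\eta\,\mathbb E\big[\Phi(\theta^t)-\Phi(\theta^{t+1})\big]+2c_{\max}L_\Phi\eta\,\nu^2+2c_{\max}^2\big(D^2+\mathbb E\|e^t\|^2\big).
$$

Average over $t<T$. The first term telescopes, and $\Phi(\theta^T)\ge-\sum_i\log r_i$. Inserting (3) and $\|e^0\|^2\le4G^2$ gives (1). ∎

### A.5 Proof of Corollary 4.2

It remains to compare notation and constants. Dehghanpour et al. (2026) write $\eta_{\rm eff}$, $G_{\max}$, $\mathcal H_N(p;\zeta)$ and $\Xi_{{\rm loss},T}$ for our $\eta$, $G$, $\mathcal H$ and $\Xi$. They define

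$$
L_w=\sum_iL_i,\qquad\bar G^2=2\Big(G^2+4\Sigma^2+4\sum_i\zeta_i^2\Big),\qquad\bar\eta=\frac{c_{\min}^2}{48c_{\max}L_\Phi},
$$

$$
E_{\rm wt}=c_{\max}+6L_\Phi\bar\eta,\qquad\mathcal V=6G^2+\frac{3\Sigma^2}K+6\mathcal H+\tfrac12L_w^2\bar G^2\eta_\ell^2(K-1)(2K-1).
$$

Their hypotheses contain Assumptions 1–3. Their step-size conditions, $\eta_\ell K\le1/(4L_w)$ and $\eta\le\bar\eta$, imply Assumption 4.

We have $\nu^2\le\Sigma^2+\mathcal H$, and

$$
2D^2\le L^2\Gamma^2\eta_\ell^2(K-1)(2K-1),\qquad L^2\Gamma^2\le\tfrac12L_w^2\bar G^2 .
$$

The last two inequalities give $V\le\mathcal V$. Substituting into (1) proves the corollary with the constants in the middle column.

| Constant | This paper | Original explicit value |
|---|---|---|
| $A_1$ | $2c_{\max}$ | $4c_{\max}$ |
| $A_2$ | $2c_{\max}L_\Phi$ | $6c_{\max}L_\Phi$ |
| $A_3$ | $2c_{\max}L_\Phi$ | $12c_{\max}L_\Phi$ |
| $A_4$ | $c_{\max}^2L^2\Gamma^2$ | $c_{\max}(c_{\max}+L_\Phi\bar\eta)L_w^2\bar G^2$ |
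| $A_5$ | $16c_{\max}^2G^2/\rho^2$ | $32c_{\max}E_{\rm wt}G^2/\rho_{\rm clip}^2$ |
| $A_6$ | $16c_{\max}^2G^4/\rho^2$ | $32c_{\max}E_{\rm wt}G^4/\rho_{\rm clip}^2$ |
| $A_7$ | $8c_{\max}^2G^2$ | $16c_{\max}E_{\rm wt}G^2$ |

Since $E_{\rm wt}\ge c_{\max}$ and $\rho\ge\rho_{\rm clip}$, each middle entry is at most half the entry to its right. ∎

**Remark A.4 (Optional refinements).** The original paper allows two variants, and both carry over. First, $L_\Phi$ may be any smoothness constant of $\Phi$ on safe segments. We use $L_\Phi$ only through Lemma A.1(c) at consecutive global models, and that inequality then follows from the original hypothesis that $[\theta^t,\theta^{t+1}]$ is safe. Second, if the errors $\xi_{k,j}$ of distinct clients are conditionally orthogonal, then $\mathbb E\|\bar\xi_j\|^2\le\Sigma^2/M$. In that case (1) holds with $\nu^2=\Sigma^2/(MK)+\mathcal H$.
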